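# Immediate Transmission over Gaussian Interference Channels with Stochastic Data Arrival: A High-SNR Density Law and Capacity Regions with Θ(N⁴) Components

Claude

*Autonomous unpublished manuscript*

**Abstract**- This paper asks how far one can enlarge Moshksar's achievable region of codebook rates for the two-user Gaussian interference channel with stochastic data arrival (GIC-SDA). Each transmitter sends $N$ codewords. A codeword encodes its own block of bits and leaves as soon as that block is complete. All nodes know the activation times and the slot index. We first show that the capacity region is always a union of at most $8N^4$ convex sets. We then study a symmetric regime in which $N$ and the signal-to-noise ratio (SNR) of a burst grow, the duty cycle is of order $1/N$, and the activation times are many inter-burst periods apart. In this regime we find the exact limiting local density of the normalized capacity region and of Moshksar's region. Both are given by the free path law of the periodic Lorentz gas, evaluated at different explicit arguments. If, in addition, the power grows at least polynomially in $N$ and the activation times differ by a fixed fraction of the session, the capacity region has $\Theta(N^4)$ connected components. The converses are strong: tolerating any fixed error probability below one neither raises the density nor reconnects the region.

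## I. Introduction

### A. Summary of prior art

With backlogged and synchronous transmitters, the capacity region of the two-user Gaussian interference channel (GIC) is convex, and the Han–Kobayashi scheme [2] comes within one bit of it [3]. Block asynchrony can destroy convexity, as Hui and Humblet showed for the multiple access channel [4]. Approximate capacity results for the block-asynchronous GIC appear in [5]. In all these models a rate can be lowered at no cost, so the regions are connected.

Moshksar [1] introduced a model where lowering a rate can hurt. Bits arrive at random, and a codeword is sent once enough of them have accumulated. A change in the codebook rate therefore moves every burst along the time axis. Using Gaussian codebooks and receivers that treat interference as noise, he obtained an achievable region as a union over $\binom{2N_1+2N_2}{2N_2}$ interference patterns, called states, where $N_i$ is the number of codewords of user $i$. He exhibited examples where this region is disconnected and attributed this to the infeasibility of time sharing. A sequel [6] bounds the outage level from above, also for receivers that decode interference. The converses in [1], [6] are single-user bounds. They leave open whether better codes can fill the gaps in the region.

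The overlap of two periodic trains of intervals was studied by Richards [7], who proposed averaging the overlap probability over the ratio of the periods. Such averages are governed by the free path length in the periodic Lorentz gas. Its limit law was found by Dahlqvist [8] and proved by Boca and Zaharescu [9] and by Marklof and Strömbergsson [10]. Related averages for the three gap theorem appear in [11]. We use this law as a known result.

### B. Contributions

We allow arbitrary encoding of each block into its burst, arbitrary power control across bursts, and arbitrary decoders. The nodes share the slot index, so time sharing is available.

1- For all system parameters, the capacity region is convex within each state. It is a union of at most $8N_1^2N_2^2$ convex sets (Proposition 1).

2- We prove a strong converse for a pair of colliding bursts (Proposition 2).

3- In the symmetric high-SNR, low-duty-cycle regime (8), we compute the limiting fraction of achievable rate pairs near every normalized rate pair. We do so both for optimal codes and for the scheme in [1] (Proposition 3). In this regime, that determines how much area can be added to the region in [1], and where.

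4- In the same regime, with at least polynomially growing power and an offset proportional to the session length, the capacity region has at least $cN^4$ components (Proposition 4). This holds for any fixed positive cross gains. Hence the bound in Proposition 1 has the right order when $N_1=N_2$, and disconnectedness survives time sharing.

Proposition 1 uses a multi-letter description in the manner of Ahlswede [12]. Proposition 2 uses the argument of Sato [13] and Carleial [14] in which an enhanced receiver decodes both messages. The exponent four is familiar from counting digital lines on an $N\times N$ grid [15], although our proof does not use that count.

### C. Notation

We write $\mathsf C(x):=\frac12\log(1+x)$, where $\log$ has base 2, and $x^+:=\max\{x,0\}$. The distance from $x$ to the nearest integer is $\|x\|$. For a subset of $\mathbb R$ or $\mathbb R^2$, $|\cdot|$ denotes Lebesgue outer measure. Transmitter $i$ and receiver $i$ are Tx $i$ and Rx $i$, and $i':=3-i$.

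## II. System Model

### A. Signalling and data arrival

We use the setting of [1, Section VI]. In slot $t$, Rx $i$ observes
$$y_{i,t}=x_{i,t}+\sqrt{a_{i'}}\,x_{i',t}+z_{i,t},$$
where $a_1,a_2>0$ and the $z_{i,t}$ are independent standard Gaussian variables.

Source $i$ starts at slot $\lfloor n\nu_i\rfloor$, and $\alpha:=\nu_2-\nu_1$. The sources deliver bits according to independent Bernoulli processes with rates $\lambda_i$ bits per slot. Tx $i$ has codeword length $n_i=\lfloor n\theta_i\rfloor$ and codebook rate $R_i$, denoted $R_{c,i}$ in [1]. Whenever $\lfloor n_iR_i\rfloor$ new bits have arrived, it starts a burst of $n_i+o(n)$ slots. We consider its first $N_i\ge2$ bursts and denote this set of bursts by $\mathcal V_i$.

As in [1], we require $R_i>\lambda_i$ throughout. All transmissions are then immediate with probability tending to one. Put
$$\mu_i:=\frac{\theta_iR_i}{\lambda_i},\qquad E_i:=P_i(N_i\mu_i+\theta_i),\tag{1}$$
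where $P_i$ is the average power limit. After time is divided by $n$, the law of large numbers shows that the $j$th burst $v$ of Tx $i$ converges to its *nominal interval*
$$\mathcal I_v:=(\nu_i+j\mu_i,\ \nu_i+j\mu_i+\theta_i).$$
The activity period lasts $n(N_i\mu_i+\theta_i)+o(n)$ slots. Accordingly, we impose the power constraint in the form
$$\sum_t x_{i,t}^2\le nE_i+o(n)\quad\text{for all messages}.\tag{2}$$

For $u\in\mathcal V_1$ and $v\in\mathcal V_2$, let $\ell_{uv}:=|\mathcal I_u\cap\mathcal I_v|$. For any burst $v$, let $\ell_v$ be the length of the part of $\mathcal I_v$ that meets no other nominal interval.

### B. Codes and rate regions

Each burst $v\in\mathcal V_i$ carries a uniform message $W_v$ of $n\theta_iR_i-o(n)$ bits. The messages are independent of one another and of the arrival times. The $o(n)$ allowance plays the role of the usual closure in the definition of a capacity region.

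The symbols of burst $v$ depend on the messages only through $W_v$, and a transmitter is silent outside its bursts. Rx $i$ estimates all its messages from its entire output. Encoders and decoders may depend on $v$, the system parameters, the slot index, and even the starting times of all bursts. Our constructions never use the starting times of the other user. An error occurs if any message is decoded incorrectly.

We consider three sets of pairs $R=(R_1,R_2)$.

- The *capacity region* $\mathcal C$ consists of the pairs for which some sequence of codes has error probability tending to zero as $n\to\infty$.
- The region $\mathcal C^+$ consists of the pairs for which some sequence of codes has error probability not tending to one.
- *Moshksar's region* $\mathcal R$ consists of the pairs for which there are powers $0\le\gamma_i\le E_i/(N_i\theta_i)$ such that
$$\theta_iR_i<\ell_v\,\mathsf C(\gamma_i)+(\theta_i-\ell_v)\,\mathsf C\Big(\frac{\gamma_i}{1+a_{i'}\gamma_{i'}}\Big),\qquad v\in\mathcal V_i,\ i=1,2.\tag{3}$$

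Condition (3) collects the reliability constraints of [1]; see the last remark in its Section IV. That paper omits the finitely many lines on which the state changes. We keep them, which changes no area. We have $\mathcal R\subseteq\mathcal C\subseteq\mathcal C^+$. The first inclusion follows from Lemma 1 in Appendix A with independent Gaussian inputs.

## III. The General Model

The state can change only when $R$ crosses one of the lines
$$j_2\mu_2-j_1\mu_1+\alpha\in\{0,\ \theta_1,\ -\theta_2,\ \theta_1-\theta_2\},\qquad 1\le j_i\le N_i.\tag{4}$$
These lines cut the $R$-plane into convex cells.

**Proposition 1.** *The intersection of $\mathcal C$ with the closure of any cell is convex. Consequently, $\mathcal C$ is a union of at most $8N_1^2N_2^2$ convex sets and has at most that many connected components.*

*Proof:* See Appendix A. ∎

This statement needs no formula for the capacity of the GIC. The next one supplies all our converses.

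**Proposition 2.** *Every $R\in\mathcal C^+$ satisfies*
$$R_i\le\mathsf C\Big(\frac{E_i}{N_i\theta_i}\Big),\qquad i=1,2.\tag{5}$$
*Moreover, for all $u\in\mathcal V_1$ and $v\in\mathcal V_2$,*
$$\theta_1R_1+\theta_2R_2\le L\,\mathsf C(G/L),\tag{6}$$
*where*
$$L:=|\mathcal I_u\cup\mathcal I_v|,\qquad G:=\Big(1+\frac1{a_2}\Big)\big(\sqrt{E_1}+\sqrt{a_2E_2}\big)^2.\tag{7}$$

*Proof:* See Appendix B. ∎

## IV. The Symmetric Model with Many Bursts

### A. The regime

Fix $a_1,a_2>0$ and $s>0$. Consider a sequence of systems with
$$N_1=N_2=N,\quad\theta_1=\theta_2=1,\quad P_1=P_2=P\ge1,\quad\lambda_1=\lambda_2=\lambda,$$
where $P,\lambda,\alpha$ depend on $N$. For each $N$, the regions are defined by letting $n\to\infty$. Put $\Lambda:=\frac12\log(NP)$.

**Assumption**- As $N\to\infty$,
$$\lambda=\frac{s\Lambda}{N},\qquad\frac{\log N}{\log(NP)}\to g\in[0,1],\qquad\frac\alpha N\to\infty,\qquad\frac{s\alpha}{N^2}\to\beta\in[0,1).\tag{8}$$

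Write $R=\Lambda\rho$. Then
$$\mu_i=\frac{N\rho_i}{s},\qquad E_i=P\Big(\frac{N^2\rho_i}{s}+1\Big).\tag{9}$$
To first order, $\Lambda$ is the largest codebook rate of an isolated user. At that rate, the duty cycle is $s/N$ and the offset is a fraction $\beta$ of the session. The parameter $g$ measures the gain from spending a session's energy on one burst. For example, $P=N^p$ gives $g=1/(1+p)$, and superpolynomial $P$ gives $g=0$.

### B. The density of achievable rate pairs

Let $\Phi(t)$ be the limiting probability that the free path in the planar periodic Lorentz gas exceeds $t$, normalized as in Appendix C. By [9, Theorem 1 and (1.4)],
$$\Phi(t)=1-t+\frac{3t^2}{\pi^2},\qquad0\le t\le1,$$
and $\Phi$ continues as a $C^1$ function with
$$\Phi''(t)=\frac6{\pi^2}\Big[\frac1t+2\Big(1-\frac1t\Big)^2\ln\Big(1-\frac1t\Big)-\frac12\Big(1-\frac2t\Big)^2\ln\Big|1-\frac2t\Big|\Big],\qquad t>1.$$
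It is positive and strictly decreasing, and
$$\Phi(t)=\frac{2}{\pi^2t}+O(t^{-2}),\qquad t\to\infty.\tag{10}$$

For $\rho\in(0,1)^2$, define
$$\kappa:=\frac{\rho_1+\rho_2}{1+g}-1,\qquad\kappa_0:=\frac{\min\{\rho_1,\rho_2\}}{1-|\rho_1-\rho_2|},\qquad\omega:=\frac{2s\min\{\rho_2,(\rho_1-\beta)^+\}}{\rho_1\rho_2}.$$
We will see that optimal codes need the starting points of two interfering bursts to be about $\kappa^+$ apart, whereas (3) needs them to be about $\kappa_0$ apart.

**Proposition 3.** *Assume (8). Then $\Lambda^{-1}\mathcal C^+\subseteq(0,1+o(1)]^2$. For every measurable $\mathcal U\subseteq(0,1)^2$,*
$$\lim_{N\to\infty}|\mathcal U\cap\Lambda^{-1}\mathcal C|=\lim_{N\to\infty}|\mathcal U\cap\Lambda^{-1}\mathcal C^+|=\int_{\mathcal U}\Phi(\kappa^+\omega)\,d\rho\tag{11}$$
*and*
$$\lim_{N\to\infty}|\mathcal U\cap\Lambda^{-1}\mathcal R|=\int_{\mathcal U}\Phi(\kappa_0\omega)\,d\rho.\tag{12}$$

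*Proof:* See Appendix D. ∎

If $\rho_1\ge\rho_2$, then
$$\rho_2-(\rho_1+\rho_2-1)(1-\rho_1+\rho_2)=\rho_2(1-\rho_2)+(1-\rho_1)^2>0.$$
Together with symmetry, this gives $\kappa_0>\kappa^+$. Thus $\mathcal R$ can be strictly improved wherever $\rho_1>\beta$. On the other hand, consider
$$\Delta:=\{\rho\in(0,1)^2:\ \rho_1+\rho_2>1+g,\ \rho_1>\beta\},$$
which is nonempty when $g<1$. There the density in (11) lies strictly between zero and one. Every open subset of $\Delta$ eventually contains a positive fraction of achievable pairs and a positive fraction of pairs at which every code fails. In particular, the normalized capacity region does not converge in measure to any set.

**Example**- Let $g=\beta=0$ and $s=\frac12$. At $\rho=(\frac34,\frac34)$, the scheme in [1] has density $\Phi(1)=3/\pi^2\approx0.304$. The best possible density is $\Phi(\frac23)\approx0.468$. As $s\to\infty$, the ratio of the two densities at this point tends to $3/2$.

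**Corollary 1.** *Assume (8) with $g=\beta=0$. Let $A(s)$ and $A_0(s)$ be the limiting areas of $\Lambda^{-1}\mathcal C$ and $\Lambda^{-1}\mathcal R$. As $s\to\infty$,*
$$A(s)=\frac12+\frac{3+o(1)}{4\pi^2}\,\frac{\ln s}{s},\qquad A_0(s)=\frac{1+o(1)}{3\pi^2}\,\frac{\ln s}{s}.$$

*Proof:* The triangle $\rho_1+\rho_2\le1$ contributes $\frac12$ to $A(s)$. On the other triangle, put $t=\rho_1$ and $x=\rho_1+\rho_2-1$. For $A_0(s)$, restrict to $\rho_2<\rho_1$ and put $t=\rho_1$, $x=\rho_2$. Then $A(s)-\frac12$ and $\frac12A_0(s)$ both have the form
$$\int_0^1\!\int_0^t\Phi\big(sx\,c(t,x)\big)\,dx\,dt,$$
with $c=2/\max\{t,1-t+x\}$ and $c=2/(t(1-t+x))$, respectively. In both cases $c\ge2$.

By (10), the range $x\ge\delta$ contributes $O(1/s)$ for each fixed $\delta>0$. Since $c$ is continuous at $x=0$, the inner integral multiplied by $s/\ln s$ tends to $2/(\pi^2c(t,0))$. This product is bounded uniformly in $t$ because $c\ge2$. Dominated convergence finishes the proof, since $\int_0^1\max\{t,1-t\}\,dt=\frac34$ and $\int_0^1t(1-t)\,dt=\frac16$. ∎

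### C. The number of connected components

**Proposition 4.** *Assume (8) with $g<1$, and let $\mathcal U\subseteq\Delta$ be open and nonempty. There is $c>0$ such that the following holds for all large $N$. Every set $\mathcal S$ with $\mathcal R\subseteq\mathcal S\subseteq\mathcal C^+$ has at least $cN^2\alpha$ connected components that lie in $\Lambda\mathcal U$ and meet $\mathcal R$.*

*Proof:* See Appendix E. ∎

**Corollary 2.** *Fix $a_1,a_2>0$. Among systems with $N_1=N_2=N$, the largest number of connected components of $\mathcal C$ is $\Theta(N^4)$.*

*Proof:* Proposition 1 gives the upper bound. For the lower bound, take $P=N$, $\lambda=(\log N)/N$ and $\alpha=N^2/2$. Then (8) holds with $s=1$ and $g=\beta=\frac12$, and Proposition 4 applies. ∎

The following remarks describe the reach of the converse.

**Remark**- Suppose each burst may be postponed by up to $wn$ slots, independently of the messages, where $w\ge0$ is fixed. Then (11) holds with $\kappa$ replaced by $\kappa-w$. Proposition 4 holds with $1+g$ replaced by $(1+g)(1+w)$ in $\Delta$. Indeed, postponement increases $L$ in (6) by at most $w$. For achievability, one postpones the later burst of every overlapping pair by $wn$ slots in Appendix D. The density is therefore one throughout the square exactly when $w\ge(1-g)/(1+g)$. For $g=0$, this is a delay of one full codeword.

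**Remark**- Equation (11) and Proposition 4 also hold if a burst may depend on earlier messages, provided each message is decoded within $Dn$ slots after its burst for a fixed $D$. For large $N$, both messages of an overlapping pair are then decoded before any later burst starts. It therefore suffices to condition on the earlier messages in Appendix B. We make no claim for coding across bursts with unrestricted decoding delay.

## V. Conclusion

With each block encoded in its own burst, the capacity region of the GIC-SDA is convex within every state. It has $\Theta(N^4)$ components in the worst case. Under (8), the local density of the region in [1] can be raised from $\Phi(\kappa_0\omega)$ to $\Phi(\kappa^+\omega)$ and no further. Some of the gaps in that region are thus due to the coding scheme. When $g<1$, others are forced by immediate transmission itself.

## Appendix A; Proof of Proposition 1

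A *type* $e$ is a single burst or a pair $uv$ with $u\in\mathcal V_1$, $v\in\mathcal V_2$. For a vector $m=(m_e)$ of nonnegative integers, consider the channel that has $m_e$ slots in which only the bursts in $e$ may transmit, for each $e$. Let $X_v$ collect the inputs of burst $v$, and let $Y_i$ collect the outputs at Rx $i$.

Let $\mathcal K_0$ be the set of nonnegative triples $(m,(r_v),(F_i))$ for which there are independent $X_v$, with total expected energy at most $F_i$ at Tx $i$, such that
$$\sum_{v\in\mathcal A}r_v\le I(X_{\mathcal A};Y_i\mid X_{\mathcal V_i\setminus\mathcal A}),\qquad\mathcal A\subseteq\mathcal V_i,\ i=1,2.\tag{13}$$
Let $\mathcal K$ be the closure of $\bigcup_{p\ge1}p^{-1}\mathcal K_0$. Concatenating independent inputs shows that $\mathcal K_0$ is closed under addition. The union is therefore closed under rational convex combinations, and $\mathcal K$ is convex. Define
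$$\mathbf z(R):=\big((\ell_e)_e,\ (\theta_iR_i)_{v\in\mathcal V_i,\,i=1,2},\ (E_1,E_2)\big).$$

**Lemma 1.** *$R\in\mathcal C$ if and only if $\mathbf z(R)\in\mathcal K$.*

*Proof:* Suppose $R\in\mathcal C$. For each $n$, we can fix starting times within $o(n)$ of their nominal values for which the conditional error probability is $o(1)$. The resulting slot counts satisfy $m_e=n\ell_e+o(n)$. The codewords $X_v$ are independent, and the outputs depend on the messages only through them. Fano's inequality gives (13) with $r_v=n\theta_iR_i-o(n)$. Dividing by $n$ and using (2) yields $\mathbf z(R)\in\mathcal K$.

Conversely, let $\epsilon>0$ be small. Take $(m,r,F)\in\mathcal K_0$ and $p$ such that $(m,r,F)/p$ is within $\epsilon$ of $\mathbf z(R)$ in every coordinate. Constants below depend only on $R$ and the system.

First delete all slots whose type has $\ell_e=0$. There are at most $c\epsilon p$ of them, and their total received signal energy is at most $cp$. By the chain rule and the Gaussian maximum entropy bound, each right side of (13) drops by at most $c\epsilon p\,\mathsf C(1/\epsilon)$. Subtracting this amount and a further $\epsilon p$ from each $r_v$ gives positive rates $r_v'$. They satisfy (13) strictly for nonempty $\mathcal A$, and $r'_v/p\to\theta_iR_i$ as $\epsilon\to0$.

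The remaining types satisfy $m_e/p\le(1+c'\epsilon)\ell_e$. Put $T:=\lfloor n/(p(1+2c'\epsilon))\rfloor$. The scaled times at which exactly the bursts in $e$ are nominally active form a finite union of intervals of total length $\ell_e$. For large $n$, we can therefore reserve $Tm_e$ slots whose scaled times lie in a fixed compact subset of its interior. With probability tending to one, every reserved slot lies in the bursts assigned to it. The transmitters send zero in all other slots.

The reserved slots form $T$ copies of the channel indexed by $m$. For each $v$, draw $2^{\lfloor Tr_v'\rfloor}$ independent codewords, each consisting of $T$ independent copies of $X_v$. Averaged over the other user's codebooks, Rx $i$ sees a memoryless multiple access channel with $N_i$ senders. By (13) and the random coding proof of the multiple access theorem [16, Chapter 4], the ensemble error probability tends to zero at both receivers.

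Replace by zero every codeword whose energy exceeds its mean by more than $\epsilon T$. By the law of large numbers, this adds $o(1)$ to the error probability. Some deterministic code thus has vanishing error and energy at most $n(E_i+O(\epsilon))$ for all messages. Letting $\epsilon\to0$ slowly with $n$ proves $R\in\mathcal C$. ∎

Let $u$ and $v$ be bursts $j_1$ and $j_2$ of the two users, and put $x:=j_2\mu_2-j_1\mu_1+\alpha$. Then
$$\ell_{uv}=\big(\min\{\theta_1,x+\theta_2\}-\max\{0,x\}\big)^+.$$
This is continuous and piecewise affine in $x$, with breakpoints only at the values in (4). Each $\ell_v$ is $\theta_i$ minus a sum of such overlaps. By (1), $x$ and $E_i$ are affine in $R$. Hence $\mathbf z$ is affine on each closed cell, within the convex domain $R_i>\lambda_i$. Lemma 1 and the convexity of $\mathcal K$ give the first assertion.

With $M:=N_1N_2$, the lines (4) form $M$ families of at most four parallel lines. The number of cells is at most one plus the number of lines plus the number of intersecting pairs. This is at most $1+4M+16\binom M2\le8M^2$. ∎

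## Appendix B; Proof of Proposition 2

We use the strong converse for the Gaussian channel with unit noise variance [17]. Consider codes with length $nL+o(n)$, with $nr-o(n)$ message bits, and with energy at most $nF+o(n)$ for every codeword. If $r>L\,\mathsf C(F/L)$, their average probability of correct decoding tends to zero.

Let $R\in\mathcal C^+$. Along a subsequence, we can fix starting times within $o(n)$ of their nominal values such that the conditional success probability is at least some $c>0$.

For (5), also fix the messages of Tx $i'$ so that the success probability remains at least $c$. Their signal is now known and can be subtracted. Apply the strong converse with length $N_i\theta_i$, message size $N_i\theta_iR_i$ and energy $E_i$.

For (6), instead fix all messages except $W_u$ and $W_v$, again keeping the success probability at least $c$. Let $\mathcal J$ be the set of slots belonging to $u$ or $v$. It has $nL+o(n)$ elements. Extend the codewords $x_u,x_v$ by zeros to $\mathcal J$. Consider a single observer who receives, on $\mathcal J$,
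$$\tilde y=x_u+\sqrt{a_2}\,x_v+\sigma z,\qquad\sigma^2:=\frac{a_2}{1+a_2},$$
where $z$ is standard white Gaussian noise.

For $b:=(1,a_2^{-1/2})^{\mathsf T}$, we have $\sigma^2b^{\mathsf T}b=1$, so $I-\sigma^2bb^{\mathsf T}$ is positive semidefinite. In each slot, the observer generates an independent centered Gaussian pair $(\tilde z_1,\tilde z_2)$ with this covariance. It can also add the known contributions of the other bursts and simulate both outputs outside $\mathcal J$.

The observer runs the decoder of Rx 1 on $\tilde y+\tilde z_1$, obtaining an estimate of $W_u$ with codeword $\hat x_u$. It then runs the decoder of Rx 2 on
$$\frac{\tilde y-\hat x_u}{\sqrt{a_2}}+\sqrt{a_1}\,\hat x_u+\tilde z_2.$$
If $\hat x_u$ is replaced by $x_u$, the two simulated outputs have exactly the joint law of the true outputs. This is because the noise pair $(\sigma z+\tilde z_1,\ \sigma z/\sqrt{a_2}+\tilde z_2)$ has identity covariance. The replacement makes no difference when $W_u$ is decoded correctly. The observer therefore recovers $(W_u,W_v)$ with probability at least $c$.

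By (2) and the triangle inequality, $(x_u+\sqrt{a_2}\,x_v)/\sigma$ has energy at most $nG+o(n)$. The strong converse gives (6). ∎

## Appendix C; The distribution of the clearance

Assume (8). The *clearance* at $\rho$ is the smallest distance between the nominal starting points of two bursts of different users:
$$d(\rho):=\min_{1\le j_1,j_2\le N}|j_2\mu_2+\alpha-j_1\mu_1|.$$

We need the following known result. Place a disc of radius $\varepsilon$ at every point of $\mathbb Z^2$. Start a ray at a uniform point of $[0,1]^2$, in an independent direction with an absolutely continuous law. Let $\tau_\varepsilon$ be the distance it travels before meeting a disc. Then
$$\lim_{\varepsilon\to0}\mathbb P(2\varepsilon\tau_\varepsilon>t)=\Phi(t).\tag{14}$$
By [10, Theorem 1.1 and (1.5)], the limit exists and does not depend on the law of the direction. By [9, Theorem 1], it equals $\Phi$. The next lemma restates (14) in the form we need.

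**Lemma 2.** *Let $\xi$ be uniform on a compact interval of positive length, and let $\zeta$ be independent of $\xi$ and uniform modulo one. For $t\ge0$,*
$$\lim_{J\to\infty}\mathbb P\Big(\|j\xi+\zeta\|\ge\frac t{2J}\ \text{ for }1\le j\le J\Big)=\Phi(t).$$
*The same limit holds for avoiding any given arc of length $(t+o(1))/J$ on any given block of $J$ consecutive indices.*

*Proof:* Let $t>0$. Start the ray at a uniform point $(q_1,q_2)$ in direction $(1,\xi)$. Its line has height $j\xi+\zeta$ at abscissa $j$, where $\zeta:=q_2-q_1\xi$. Modulo one, this $\zeta$ is uniform and independent of $\xi$. Put $b:=\sqrt{1+\xi^2}$. The line meets a disc centered in column $j$ exactly when $\|j\xi+\zeta\|<\varepsilon b$. This has probability $O(\varepsilon)$, so a bounded number of columns at either end of the path can be ignored.

Condition on a short interval of values of $\xi$, on which $b_-\le b\le b_+$. Up to events of probability $o(1)$, the event in the lemma contains $\{\tau_\varepsilon>Jb_+\}$ for $\varepsilon=t/(2Jb_-)$. Likewise, it is contained in $\{\tau_\varepsilon>Jb_-\}$ for $\varepsilon=t/(2Jb_+)$. By (14), these probabilities tend to $\Phi(tb_+/b_-)$ and $\Phi(tb_-/b_+)$. Refining the partition into short intervals proves the limit.

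The last assertion follows by translating $\zeta$ and using monotonicity and the continuity of $\Phi$. ∎

From now on, we use the coordinates
$$\xi:=\frac{\rho_2}{\rho_1},\qquad\chi:=\frac1{\rho_1},\qquad\zeta:=\frac{\alpha}{\mu_1}=\frac{s\alpha}{N}\chi.\tag{15}$$
The area element is $d\rho=\chi^{-3}\,d\xi\,d\chi$. If $(\xi,\chi)$ is uniform on a fixed rectangle, then $\zeta$ is independent of $\xi$. Since $\alpha/N\to\infty$, its law modulo one tends to the uniform law in total variation. Lemma 2 therefore applies on such a rectangle.

**Lemma 3.** *Let $\mathcal Q\subset(0,1)^2$ be compact with boundary of zero area, and let $f:\mathcal Q\to[0,\infty)$ be continuous. Then*
$$\lim_{N\to\infty}|\{\rho\in\mathcal Q:d(\rho)\ge f(\rho)\}|=\int_{\mathcal Q}\Phi(f\omega)\,d\rho.$$
*Moreover, the set $\mathcal B_N$ of $\rho\in\mathcal Q$ with more than $\log N$ overlapping pairs of nominal intervals has area $o(1)$.*

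*Proof:* We have $d/\mu_1=\min|j_2\xi+\zeta-j_1|$. Put
$$J(\rho):=\min\{N,(N-\zeta)^+/\xi\}.\tag{16}$$
For large $N$, we have $\zeta\ge1$ and $f/\mu_1<1$ on $\mathcal Q$. If $j\le J(\rho)$, then $j\xi+\zeta\in[1,N]$, so its nearest integer is an admissible $j_1$. If $J(\rho)+1/\xi<j\le N$, then $j\xi+\zeta>N+1$, and $j$ imposes no constraint. Thus, up to a bounded number of final indices, $d\ge f$ is the condition
$$\|j\xi+\zeta\|\ge f/\mu_1,\qquad1\le j\le J(\rho).\tag{17}$$
Uniformly on $\mathcal Q$,
$$\frac{J(\rho)}N\to\min\Big\{1,\frac{(\rho_1-\beta)^+}{\rho_2}\Big\},\qquad\frac{2Nf}{\mu_1}=\frac{2sf}{\rho_1}.$$
The product of the two right sides is $f\omega$.

Cover all but an arbitrarily small part of $\mathcal Q$ by small disjoint $(\xi,\chi)$-rectangles inside it. On each rectangle, bound the two displayed quantities and the Jacobian above and below by nearby constants. Condition (17) is monotone in the number of indices and in the threshold, so Lemma 2 bounds its probability from both sides. Refining the rectangles and using the continuity of $\Phi$ proves the limit.

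For large $N$, the number of overlapping pairs is at most the number of $j\le N$ with $\|j\xi+\zeta\|<c/N$, where $c$ depends on $\mathcal Q$ and $s$. Integrating first over $\chi$ shows that each such event has area $O(1/N)$. The integral of the number of pairs over $\mathcal Q$ is therefore $O(1)$. Markov's inequality gives $|\mathcal B_N|=O(1/\log N)$. ∎

## Appendix D; Proof of Proposition 3

If $\Lambda\rho\in\mathcal C^+$ and $\rho_i\ge1$, then (5) and (9) give
$$\Lambda\rho_i\le\Lambda+\tfrac12\log\rho_i+O(1).$$
Since $\frac12\log\rho_i\le\rho_i-1$, we obtain $\rho_i\le1+O(1/\Lambda)$. This is the first assertion.

Fix a compact $\mathcal Q\subset(0,1)^2$ with boundary of zero area. Let $\eta>0$ be smaller than the minima of $1-\rho_1$, $1-\rho_2$ and $1-\kappa_0$ on $\mathcal Q$. We show that, for all large $N$ and all $\rho\in\mathcal Q$:

- (a) If $\Lambda\rho\in\mathcal C^+$, then $d\ge\kappa-\eta$.
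- (b) If $d\ge\kappa^++\eta$ and $\rho\notin\mathcal B_N$, then $\Lambda\rho\in\mathcal C$.
- (c) If $\Lambda\rho\in\mathcal R$, then $d\ge\kappa_0-\eta$.
- (d) If $d\ge\kappa_0+\eta$, then $\Lambda\rho\in\mathcal R$.

Lemma 3 and $\eta\to0$ then give (11) and (12) for $\mathcal U=\mathcal Q$. Any measurable $\mathcal U$ can be approximated in measure by such sets.

All estimates below are uniform on $\mathcal Q$. We have $E_i=\Theta(N^2P)$, $\frac12\log N=(g+o(1))\Lambda$ and $\log\log N=o(\Lambda)$. For large $N$, both periods $\mu_i$ exceed 2, so each nominal interval overlaps at most one other.

*Proof of (a).* Since $\kappa<1$, we may assume $d<1$. A pair of bursts attaining the clearance has $L=1+d$. By (6),
$$\rho_1+\rho_2\le(1+d)(1+g+o(1)),$$
which gives $d\ge\kappa-o(1)$.

*Proof of (b).* Put $b_i:=\rho_i/(1+g)+\eta/4<1$. Then $b_1+b_2<1+d$, and the union of any two overlapping nominal intervals has length at least $1+d$. We can therefore assign to the two bursts disjoint closed intervals of lengths $b_1,b_2$, each inside its own nominal interval. To every other burst of Tx $i$, assign a closed interval of length $\rho_i+\eta/4$ inside its nominal interval.

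All assigned intervals are disjoint. As $n\to\infty$, they lie in the corresponding actual bursts with probability tending to one. Each burst sends a point-to-point Gaussian channel code in its assigned interval and zero elsewhere.

Give energy $nE_i/(2\log N)$ to each overlapped burst and $nE_i/(2N)$ to each other burst. Since $\rho\notin\mathcal B_N$, this satisfies (2). The numbers of bits that can be sent, divided by $n$, are respectively
$$b_i(1+g+o(1))\Lambda\qquad\text{and}\qquad(\rho_i+\eta/4)(1+o(1))\Lambda.$$
Both exceed $\Lambda\rho_i$ for large $N$.

*Proof of (c) and (d).* Put $\bar d:=\min\{d,1\}$. For each user, the smallest $\ell_v$ equals $\bar d$, and this gives the strongest constraint in (3). Write $p_i:=\mathsf C(\gamma_i)/\Lambda\in[0,1+o(1)]$ and $p_*:=\min\{p_1,p_2\}$. Since the cross gains are fixed and positive,
$$\mathsf C\Big(\frac{\gamma_i}{1+a_{i'}\gamma_{i'}}\Big)=\Lambda(p_i-p_*)+O(1)$$
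uniformly in the powers. Hence (3) takes the form
$$\rho_i<p_i-(1-\bar d)p_*+O(1/\Lambda),\qquad i=1,2.\tag{18}$$

Let $\rho_{\min}$ and $\rho_{\max}$ be the smaller and larger coordinates of $\rho$. Condition (18) implies
$$\rho_{\min}\le\bar d\,p_*+o(1),\qquad\rho_{\max}\le1-(1-\bar d)p_*+o(1).$$
Multiply these by $1-\bar d$ and $\bar d$, respectively, and add. This gives $\rho_{\min}\le\bar d(1-\rho_{\max}+\rho_{\min})+o(1)$, which proves (c).

For (d), put $h:=1-|\rho_1-\rho_2|$. Let the user with the larger rate take $\gamma_i=E_i/N$. Let the other take $\gamma_{i'}=\min\{(NP)^h,E_{i'}/N\}$. Then $p_i=1+o(1)$ and $p_{i'}=h+o(1)$. We have
$$\rho_{\min}=\kappa_0h,\qquad\rho_{\max}=1-(1-\kappa_0)h,\qquad\bar d\ge\kappa_0+\eta.$$
Both inequalities in (18) therefore hold with margin at least $\eta h-o(1)>0$. ∎

## Appendix E; Proof of Proposition 4

Choose a closed $(\xi,\chi)$-rectangle $\mathcal Q$ of positive area inside the interior of a second such rectangle $\mathcal Q'\subset\mathcal U$. We measure area in the coordinates $(\xi,\chi)$, which on $\mathcal Q'$ is comparable to area in $\rho$.

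Consider the $N^2$ lines
$$j_2\xi+\zeta=j_1,\qquad1\le j_1,j_2\le N,\tag{19}$$
in the $(\xi,\chi)$-plane. In this appendix, a cell is a component of their complement. On these lines $d=0$, while $\kappa$ is bounded away from zero on $\mathcal Q'$. By statement (a) in Appendix D, no point of these lines in $\mathcal Q'$ belongs to $\Lambda^{-1}\mathcal C^+$ when $N$ is large.

By statement (d), the set $\mathcal F:=\{\rho\in\mathcal Q:d(\rho)\ge1\}$ lies in $\Lambda^{-1}\mathcal R$ for large $N$. Lemma 3 and the positivity of $\Phi$ show that its area is at least $2c_1$, for a constant $c_1>0$. We now show that at least half of this guaranteed area lies in very small cells.

Since $\rho_1>\beta$ on $\mathcal Q$, there is $c_0>0$ such that $K:=\lfloor c_0N\rfloor$ satisfies $3K\le J(\rho)$ on $\mathcal Q$ for large $N$. Here $J$ is defined in (16). For a constant $B$, call a point *pinned* if there are indices $j,j'\in[1,K]$ and $l,l'\in(2K,3K]$ such that, modulo one,
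$$j\xi+\zeta,\ \ l\xi+\zeta\in(0,B/N),\qquad j'\xi+\zeta,\ \ l'\xi+\zeta\in(-B/N,0).$$
By Lemma 2, the unpinned points occupy at most a fraction $4\Phi(c_0B)+o(1)$ of $\mathcal Q$. By (10), we can fix $B$ so that their area is at most $c_1$ for large $N$. The pinned points of $\mathcal F$ then have area at least $c_1$.

Take such a point $(\xi,\zeta)$ and any point $(\xi',\zeta')$ of the same cell. Define
$$\delta(k):=k(\xi'-\xi)+\zeta'-\zeta.$$
The four integers involved in the pinning lie in $[1,N]$ because $3K\le J(\rho)$. They therefore correspond to lines in (19), and none of these lines separates the two points. It follows that
$$\delta(j),\ \delta(l)>-B/N,\qquad\delta(j'),\ \delta(l')<B/N.$$
Subtracting gives $(l'-j)(\xi'-\xi)<2B/N$ and $(l-j')(\xi'-\xi)>-2B/N$. Both $l'-j$ and $l-j'$ exceed $K$, so
$$|\xi'-\xi|<\frac{2B}{NK}.$$
The bounds on $\delta(j)$ and $\delta(j')$ now give $|\zeta'-\zeta|<3B/N$. By (15),
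$$|\chi'-\chi|<\frac{3B}{s\alpha}.$$

The cell thus has diameter $o(1)$ and area at most $24B^2/(sNK\alpha)=O(1/(N^2\alpha))$. At least $cN^2\alpha$ such cells are needed to cover the pinned points of $\mathcal F$.

For large $N$, the closure of each of these cells lies in $\mathcal Q'$. Its boundary lies on the lines (19), and so misses $\Lambda^{-1}\mathcal S$. The cell contains a point of $\Lambda^{-1}\mathcal R$, and hence contains the entire component of $\Lambda^{-1}\mathcal S$ through that point. Distinct cells give distinct components. ∎
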